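\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\diam}{\operatorname{diam}}
\newtheorem{theorem}{Theorem}
\title{A Direct Proof of the Flow Formula for Agreement\\ Among Analytical Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Bounds on the pairwise differences of several population effects limit how closely those effects can agree. \citet{chatterjee2026} proved that the sharp lower endpoint for the width of agreement is given by shortest paths and by a maximum flow. We give a simpler proof of this theorem under the same hypotheses. It is one cycle of three implications. The effects on the two sides of an interval define a cut; the analyses untouched by a cut form a compatible subset; and the distance from that subset is a feasible configuration that places it in an interval. The proof needs no augmented constraint graph, no decomposition of cycles or flows, and no theory of partial orders. It also gives a minimizing configuration in closed form.
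\end{abstract}

\section{Introduction}
Suppose that one data set has been analyzed in several ways, and that all we know with confidence about the resulting population effects is a bound on each pairwise difference. How many of the effects could lie within a given tolerance of one another? And how short could an interval be while still holding a prescribed share of them? \citet{chatterjee2026} answers both questions in his Theorem~1, by means of shortest-path distances and a maximum flow. Our purpose is to prove that theorem more simply.

The original proof, the only one known to us, has two stages. The first shows that a pairwise compatible subset of effects fits in one interval. It adds edges to the constraint graph, breaks an arbitrary cycle into old paths and new edges to show that it is not negative, and then solves the enlarged system from an auxiliary source. The second regards compatible subsets as antichains of a partial order and establishes a weighted form of the theorem of \citet{dilworth1950}, along the lines of \citet{fulkerson1956}. For this, a maximum flow is transferred to a second network and decomposed into weighted chains, and an antichain is read from a minimum cut. Related reductions of difference constraints to flows and antichains occur in temporal planning \citep{muscettola2002,kumar2004}.

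The saving comes from not separating the stages. If the flow is compared with an actual configuration of effects, instead of an abstract antichain, then the order of the real line supplies a cut: take the source edges of the effects to the left of the interval and the sink edges of those to the right. This replaces the second network and the chain decomposition. In the other direction, the distance from a compatible subset, measured in the original graph, is already a configuration of the required kind. This replaces the first stage. Of the original argument for the formulas, only the passage from a minimum cut to a subset remains, a step that goes back to \citet{fulkerson1956}.

Both devices have classical antecedents. Dividing the effects at an interval resembles the division of a partial order at an antichain in \citet{perles1963}. Taking a minimum of distance functions is the idea of the extension formula of \citet{mcshane1934}. That distances from a single vertex solve a system of difference constraints is standard \citep{dechter1991}, and Chatterjee uses it for the upper endpoint at full weight. Our contribution is to combine these devices so that all the formulas follow from one short argument.

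\section{The measures of agreement}
We follow the notation of \citet{chatterjee2026}. There are $m\ge2$ analyses, labeled by $[m]=\{1,\ldots,m\}$, with real weights $w_i>0$ that sum to one. Put $w(S)=\sum_{i\in S}w_i$ and, for $0<q\le1$, let $\mathcal S_q=\{S\subseteq[m]:w(S)\ge q\}$. For a configuration $x\in\R^m$ and a tolerance $t\ge0$, the two measures are
\[
 R_q(x)=\min_{S\in\mathcal S_q}\max_{i,j\in S}(x_j-x_i),\qquad
 A_t(x)=\max_{\ell\in\R}\,w(\{i:\ell\le x_i\le\ell+t\}).
\]
Adding a constant to every coordinate changes neither. They satisfy
\begin{equation}\label{eq:inverse}
 R_q(x)\le t\quad\Longleftrightarrow\quad A_t(x)\ge q,
\end{equation}
since each side says that some interval of length $t$ holds weight at least $q$.

\section{Sharp endpoints over a contrast region}
Given real numbers $b_{ij}$ for $i\ne j$, with no condition of sign or symmetry, let
\[
 C=\{x\in\R^m:x_1=0,\ x_j-x_i\le b_{ij}\text{ for all }i\ne j\},
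\]
and assume that $C$ is nonempty. Regard $b_{ij}$ as the length of an edge $i\to j$. Adding constraints shows that every walk from $i$ to $j$ has length at least $x_j-x_i$ when $x\in C$. Hence no cycle is negative, the least length $d_{ij}$ of such a walk exists, and
\begin{equation}\label{eq:closure}
 x_j-x_i\le d_{ij}\qquad(x\in C).
\end{equation}
By their definition, these distances obey the triangle inequality, with $d_{ii}=0$ and $d_{ij}\le b_{ij}$.

For $t\ge0$, write $i\prec_t j$ when $d_{ji}<-t$. The associated network has a source $s$, a sink $v$, and vertices $i_L,i_R$ for $i\in[m]$. Each analysis $i$ has two \emph{outer} edges, $s\to i_L$ and $i_R\to v$, of capacity $w_i$. Each relation $i\prec_t j$ gives a \emph{middle} edge $i_L\to j_R$ of capacity 2. The paths from source to sink are therefore
\begin{equation}\label{eq:paths}
 s\to i_L\to j_R\to v\qquad(i\prec_t j).
\end{equation}
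A \emph{cut} is a set of edges that meets all these paths. The maximum flow value $F_t$ equals the least total capacity of a cut \citep{ford1956}. The original proof also uses this fact, and we recall its brief justification in the Appendix.

\begin{theorem}[Lower endpoint; \citealp{chatterjee2026}]\label{thm:lower}
For every $t\ge0$, the relation $\prec_t$ is a strict partial order, and
\begin{equation}\label{eq:flow}
 \max_{x\in C}A_t(x)=1-F_t.
\end{equation}
For every $0<q\le1$, the endpoint $L_q=\min_{x\in C}R_q(x)$ satisfies
\begin{equation}\label{eq:lower}
 L_q=\min\{t\ge0:1-F_t\ge q\}=\min_{S\in\mathcal S_q}\max_{i,j\in S}(-d_{ij}).
\end{equation}
\end{theorem}

The proof is in the Appendix. It passes from an interval to a cut, from the cut to a subset $S$, and from $S$ back to an interval by way of the vector
\begin{equation}\label{eq:witness}
 y_k=\min_{i\in S}d_{ik}\qquad(k\in[m]).
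\end{equation}
In particular, if $S$ attains the last minimum in (\ref{eq:lower}), then $x_k=y_k-y_1$ minimizes $R_q$ over $C$. The assertion that $\prec_t$ is an order is checked separately and plays no part in deriving the formulas.

The upper endpoint has a companion description, which we include to complete the band. For a permutation $\pi$ of $[m]$, let $C_\pi$ consist of the $x\in C$ with $x_{\pi(1)}\le\cdots\le x_{\pi(m)}$. Call a rank $r$ eligible if $w_{\pi(r)}+\cdots+w_{\pi(h)}\ge q$ for some $h\ge r$, and denote the least such $h$ by $h_\pi(r)$.

\begin{theorem}[Upper endpoint; \citealp{chatterjee2026}]\label{thm:upper}
The endpoint $U_q=\max_{x\in C}R_q(x)$ is the largest value, over nonempty cells $C_\pi$, of the linear program
\begin{equation}\label{eq:lp}
 \max\{z\ge0:\ x\in C_\pi,\ z\le x_{\pi(h_\pi(r))}-x_{\pi(r)}\text{ for all eligible }r\}.
\end{equation}
It is at most $\widetilde U_q=\min_{S\in\mathcal S_q}\max_{i,j\in S}d_{ij}$, with equality when $q=1$.
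\end{theorem}

The original proof of Theorem~\ref{thm:upper} is already direct. We give it in the Appendix and claim no improvement.

\section{Simultaneous coverage}
Now let the $b_{ij}$ be random, and suppose that with probability at least $1-\alpha$ the population effects satisfy $\theta_j-\theta_i\le b_{ij}$ for all $i\ne j$. On that event a translate of $\theta$ belongs to $C$. The definitions of the endpoints, together with (\ref{eq:inverse}) and the two theorems, then give for all $q$ and $t$
\[
 L_q\le R_q(\theta)\le U_q\le\widetilde U_q,\qquad
 \sup\{q:U_q\le t\}\le A_t(\theta)\le1-F_t=\sup\{q:L_q\le t\},
\]
where $q$ ranges over $(0,1]$. This recovers Theorem~3 of \citet{chatterjee2026} by his own deduction.

\section{A numerical illustration}
Take four equally weighted estimates $\widehat\theta=(0,3,5,9)$ and bounds $b_{ij}=\widehat\theta_j-\widehat\theta_i+1$, so that $d_{ij}=b_{ij}$ for $i\ne j$. At $t=4$ the only relations are $1\prec_t4$ and $2\prec_t4$. The single edge $4_R\to v$ is a minimum cut, and it leaves $S=\{1,2,3\}$ untouched. Formula (\ref{eq:witness}) gives $y=(-4,-1,0,5)$, hence $x=(0,3,4,9)\in C$. The interval $[0,4]$ holds three of these effects. None lies to its left and only the fourth lies to its right, so the interval returns the cut from which we started. For $t<4$, the relations $1\prec_t3$ and $2\prec_t4$ carry a flow of $1/2$. Thus $L_{3/4}=4$.

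\section{Discussion}
The proof gives the two copies of each analysis a plain meaning. Cutting $s\to i_L$ pays for leaving effect $i$ to the left of the interval, and cutting $i_R\to v$ pays for leaving it to the right. A middle edge records that at least one of two such payments is unavoidable.

Chatterjee asks whether the enumeration of cells for the upper endpoint can be avoided. A polynomial-time counterpart of Theorem~\ref{thm:lower} is not to be expected. Let $G$ be a graph on $[m]$ with at least one edge. Its bandwidth $\beta$ is the minimum, over permutations $\sigma$ of $[m]$, of the largest $|\sigma(i)-\sigma(j)|$ on an edge. Use equal weights, with $b_{ij}=1$ on edges and $b_{ij}=m$ elsewhere. Then $R_{2/m}(x)$ is the smallest gap between two coordinates. For an optimal $\sigma$, a translate of $\sigma/\beta$ lies in $C$ and has smallest gap $1/\beta$. Conversely, if $x\in C$ has smallest gap $g>0$, the ranks of its coordinates differ by at most $1/g$ on every edge, so $g\le1/\beta$. Therefore $U_{2/m}=1/\beta$, and computing $\beta$ is NP-hard \citep{papadimitriou1976}.

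\section*{Appendix: Proofs}
\noindent\textit{Proof of Theorem~\ref{thm:lower}.}
Fix $0<q\le1$ and $t\ge0$. We show that the following are equivalent:
\begin{itemize}
\item[(a)] some $x\in C$ has weight at least $q$ in an interval $[\ell,\ell+t]$;
\item[(b)] $F_t\le1-q$;
\item[(c)] some $S\in\mathcal S_q$ has $d_{ij}\ge-t$ for all $i,j\in S$.
\end{itemize}

(a)$\Rightarrow$(b). If $i\prec_t j$, then $x_j-x_i>t$ by (\ref{eq:closure}), so $x_i<\ell$ or $x_j>\ell+t$. Hence the edges $s\to i_L$ with $x_i<\ell$ and the edges $j_R\to v$ with $x_j>\ell+t$ form a cut. Its capacity is the weight outside the interval, which is at most $1-q$.

(b)$\Rightarrow$(c). A minimum cut has capacity at most $1-q$, so it contains no middle edge. Let $S$ be the set of analyses with neither outer edge in the cut. Every other analysis contributes at least its weight to the capacity, so $w(S)\ge q$. If $d_{ji}<-t$ for some $i,j\in S$, the path (\ref{eq:paths}) would avoid the cut.

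(c)$\Rightarrow$(a). Put $y_k=\min_{i\in S}d_{ik}$. Minimizing both sides of $d_{ik}\le d_{ij}+b_{jk}$ over $i\in S$ gives $y_k-y_j\le b_{jk}$ for all $j\ne k$, so a translate of $y$ lies in $C$. For $k\in S$ we have $-t\le y_k\le d_{kk}=0$.

Taking the greatest $q$ in (a) and (b) gives (\ref{eq:flow}); it exists because $A_t$ has finitely many values, all in $(0,1]$. Taking the least $t$ in (a), (b) and (c) gives (\ref{eq:lower}); it exists by (c), and $\max_{i,j\in S}(-d_{ij})\ge0$ because $d_{ii}=0$. Finally, $d_{ii}=0$ makes $\prec_t$ irreflexive, and $i\prec_t j\prec_t k$ implies $d_{ki}\le d_{kj}+d_{ji}<-2t\le-t$, so it is transitive.\qed

\medskip
\noindent\textit{Maximum flows and minimum cuts.}
We recall the textbook argument. A flow in our network assigns an amount to each path (\ref{eq:paths}), so its value cannot exceed the capacity of a cut. A maximum flow exists by compactness. Let $Z$ be the set of vertices reachable from $s$ by moving forward on unsaturated edges or backward on edges that carry flow. Then $v\notin Z$, or the flow could be increased. The edges leaving $Z$ thus form a cut. They are saturated and the edges entering $Z$ carry nothing, so the capacity of this cut is $F_t$.\qed

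\medskip
\noindent\textit{Proof of Theorem~\ref{thm:upper}, after \citet{chatterjee2026}.}
Let $x\in C_\pi$. A member of $\mathcal S_q$ whose lowest rank is $r$ must reach rank $h_\pi(r)$ or beyond, and the analyses of ranks $r,\ldots,h_\pi(r)$ themselves form a member of $\mathcal S_q$. Hence $R_q(x)$ is the least of the differences in (\ref{eq:lp}), and that program maximizes $R_q$ over $C_\pi$. The cells are compact and their union is $C$, which gives the first claim. The bound $U_q\le\widetilde U_q$ follows from (\ref{eq:closure}). For $q=1$, choose $i,j$ to maximize $d_{ij}$ and take $S=\{i\}$ in (\ref{eq:witness}). As above, a translate of $y$ lies in $C$, and $y_j-y_i=d_{ij}=\widetilde U_1$.\qed

\end{document}
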